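# A Problem-by-Problem Speed Limit for Stable Proximal Methods on Star Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The parallel multi-splitting proximal method minimizes a sum of $n\ge2$ convex functions over a star network and, whatever the stepsize, never moves away from a solution. We show that robustness of this kind limits the speed attainable on each individual problem. Call a deterministic method $C$-stable if, on all convex problems, its outputs and the workers' replies stay within $C$ times the initial distance of every solution. Suppose that such a method treats the coordinates separately and the workers alike, and that on one given, possibly nonsmooth, problem it halves the distance to the solutions within $K$ rounds from every starting point. Then an anchored form of the parallel method does so within $80C^2K$ rounds. For arbitrary $C$-stable methods the bound is $80\sqrt n\,C^2K$, provided that their guarantee survives appending unrelated variables with small initial error. Every linear method whose outputs and replies converge on all solvable convex problems in Hilbert space is $C$-stable for some $C$.**

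## I. Introduction

We study the problem $\min_x\sum_{i=1}^n f_i(x)$, where each convex function $f_i$ belongs to one worker and the workers communicate with a central aggregator. Such problems arise in estimation, multi-agent control and machine learning. Little is usually known about the local functions in advance, so there is a premium on methods that a poor stepsize cannot cause to diverge.

Wei [22] asked whether a proximal method based on more than two-way splitting can have this property, and gave a parallel method that converges for every constant stepsize. The key fact is that its distance to each primal-dual solution never increases. The method is Spingarn's [20] with a general stepsize, and is therefore a two-way Douglas–Rachford splitting in a product space [8]. This leaves open whether an equally robust method can gain from more memory, momentum, varying stepsizes or adaptive decisions. Worst-case lower bounds do not answer the question. One could still hope for a robust method that is much faster on easy problems, such as those with similar local functions.

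In this paper we prove a lower bound that applies to every convex problem. It covers deterministic $C$-stable methods, including ones designed with full knowledge of that problem. Let $\chi$ be the largest ratio between the distance to the solutions and the length of one step of Wei's method. From the worst starting point, a $C$-stable method that treats coordinates separately and workers alike needs at least $\chi/(40C^2)$ rounds to halve the distance. Wei's method with anchoring needs at most $2\chi$. For unrestricted $C$-stable methods the lower bound holds with a further factor $1/\sqrt n$, once a small unrelated block of variables is appended. We show that this block cannot be dispensed with.

Further bounds need stability of the outputs only. In the same sense as above, such a method needs order $\sqrt{L/\mu}$ rounds on a three-dimensional quadratic that is identical for all workers and has curvatures $\mu$ and $L$. It needs order $\sqrt n$ rounds on a problem that one gradient step solves.

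Our work is related to the literature on richer splittings, such as projective splitting [9], lifted resolvent splittings [18], [15] and online scaling [24]. Ryu [18] proved that Douglas–Rachford is the only unconditionally convergent two-operator splitting with one evaluation of each resolvent and no lifting. We restrict neither evaluations nor memory, and we compare speeds. Anchoring and its restarts are known [12], [11], [7], [13], and our upper bound follows directly from [12]. The lower bounds are our contribution.

The closest results are of three kinds. Anchored and restarted methods are optimal in the worst case over classes of problems [16], [1]. An error bound is necessary for linear convergence of a given averaged iteration [14], whereas we show that the error bound of one iteration constrains all stable methods. Finally, [6] and [5] derive worst-case trade-offs between speed and other forms of robustness from known lower bounds.

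Our proof uses the chain construction of [2], [23] and convex interpolation [21]. The chain plays a different role here: it conceals a false solution near the starting point, which a stable method must not leave behind. Theorem 3.9 adapts the polynomial method [3], and was suggested by the optimality of two alternating reflections for quantum queries [17]. We first present the algorithm and its competitors, and then the analysis.

## II. Algorithm

Let $n\ge2$ and let each $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. We write the problem as

$$\min_x\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n. \tag{1}$$

The subspaces $A=\{x:x_1=\dots=x_n\}$ and $B=\{v:\sum_i v_i=0\}$ of $\mathbb R^{nm}$ are orthogonal complements. We write $y(A)$ and $y(B)$ for the projections of $y$, and $x'y$ for the inner product. A *solution* is a pair $z^*=(x^*,v^*)\in A\times B$ with $v_i^*\in\partial f_i(x_i^*)$ for all $i$. Every problem in this paper satisfies the following condition.

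**Assumption 1:** The set $Z^*$ of solutions is nonempty.

Fix any stepsize $c>0$. As in [22], pairs are measured in the norm $\|(y,w)\|^2=\|y\|^2+c^2\|w\|^2$. We denote by $d(z)$ the distance from $z$ to $Z^*$.

---

**Algorithm 1** Anchored Parallel Proximal Method

**Initialization:** Choose $z^0=(x^0,v^0)\in A\times B$.

**Iteration:** for $k=0,1,\dots$

- Each worker $i$ computes and reports
$$y_i^{k+1}=\operatorname{prox}_{cf_i}(x_i^k+cv_i^k),\qquad w_i^{k+1}=v_i^k+\tfrac1c(x_i^k-y_i^{k+1}). \tag{2}$$
- The aggregator forms $Tz^k=(y^{k+1}(A),w^{k+1}(B))$ and sets
$$z^{k+1}=\frac{z^0+(k+1)(2Tz^k-z^k)}{k+2}.$$

---

Wei's method is $z^{k+1}=Tz^k$. We call its step length $r(z)=\|z-Tz\|$ the *residual*.

We next describe the competitors. A *method* started at the origin proceeds in rounds $k=1,2,\dots$. The aggregator sends worker $i$ a point $a_i^k$ and a symmetric positive definite stepsize matrix $\Gamma_i^k$. The worker replies with the unique pair satisfying

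$$w_i^k\in\partial f_i(y_i^k),\qquad y_i^k+\Gamma_i^kw_i^k=a_i^k. \tag{3}$$

The aggregator then outputs $z^k\in A\times B$. Queries and outputs are arbitrary deterministic functions of the dimension and the replies received so far. To start from $z^0$, we apply the method to the functions $x\mapsto f_i(x_i^0+x)-(v_i^0)'x$ and translate back. Proofs may therefore assume $z^0=0$.

We distinguish three subclasses.

- A method is *coordinatewise* if its stepsize matrices are diagonal and each coordinate of its points, stepsizes and outputs is computed from the same coordinate of the replies. The rule may be nonlinear, but is common to all coordinates and dimensions.
- It is *symmetric* if it is coordinatewise and commutes with relabeling the workers.
- It is *linear* if it is coordinatewise, its stepsizes are prescribed scalars, and its points and outputs are prescribed linear combinations of the replies.

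Algorithm 1 is linear and symmetric. We put $\Lambda=1$ for symmetric methods and $\Lambda=\sqrt n$ for all others.

**Definition 1:** Let $C\ge1$. A method is *$C$-output-stable* if
$$\|z^k-z^*\|\le C\|z^0-z^*\|$$
for every dimension, problem, solution $z^*$ and round $k$. It is *$C$-stable* if the same bound also holds with $(y^k,w^k)$ in place of $z^k$.

A *padding* is a second problem $(p_1,\dots,p_n)$ in a new variable $u$. Its *size* is the distance from the origin to its solution set. The padded problem has the functions $f_i(x)+p_i(u)$ and is started from $(z^0,0)$. Its vectors have a *first block*, belonging to $f$, and a *second block*. The empty padding is allowed.

**Definition 2:** For $z^0\notin Z^*$, the *halving time* $t(z^0)$ of a method is the least $K$ with the following property, or $\infty$ if there is none. For every padding of size at most $d(z^0)/4$, the first block of one of $z^1,\dots,z^K$ lies within $d(z^0)/2$ of $Z^*$.

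No accuracy is demanded in the second block. A padding does not affect the first block of a coordinatewise method, so for such a method $t(z^0)$ is simply the number of rounds needed to halve the distance on problem (1).

## III. Convergence Analysis

We first bound the residual of Algorithm 1. We then construct the false solution, derive the speed limit and compare rates. The last subsection treats methods that are only output-stable.

### A. Anchored method

**Lemma 3.1:** Let $(y,w)$ be computed from $z=(x,v)$ by Eq. (2). Then $r(z)=\|y-x\|$. The map $T$ is firmly nonexpansive and its fixed point set is $Z^*$. Algorithm 1 is $1$-stable and satisfies

$$r(z^k)\le \frac{d(z^0)}{k+1}. \tag{4}$$

*Proof:* Put $\delta=y-x$, so that $c(w-v)=-\delta$. Then $z-Tz=(-\delta(A),\delta(B)/c)$, which has norm $\|\delta\|$. It vanishes exactly when $z$ is a solution.

Let $\Delta$ denote the difference between the quantities at two points. From $\Delta y+c\Delta w=\Delta x+c\Delta v$ we get $\Delta x-\Delta y(A)=c\Delta w(A)$ and $c(\Delta v-\Delta w(B))=\Delta y(B)$. The inner product of $\Delta(Tz)$ with $\Delta z-\Delta(Tz)$ is therefore $c\,\Delta y'\Delta w\ge0$. So $T$ is firmly nonexpansive and $2T-I$ is nonexpansive. By induction, $\|z^k-z^*\|\le\|z^0-z^*\|$. Also
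$$\|\Delta z\|^2=\|\Delta y+c\Delta w\|^2\ge\|(\Delta y,\Delta w)\|^2,$$
which bounds the replies.

Lieder [12] proved that if $N$ is nonexpansive with a fixed point $z^*$, the iteration $z^{k+1}=(z^0+(k+1)Nz^k)/(k+2)$ satisfies $\|z^k-Nz^k\|\le2\|z^0-z^*\|/(k+1)$. Taking $N=2T-I$ gives Eq. (4). ■

### B. A false solution

In this subsection we fix a method, a problem, the starting point $z^0=0$, an integer $K\ge1$ and a number $\rho>0$. Put $h=\rho/\sqrt{nK}$. Divide the workers into groups $I_0$ and $I_1$ of sizes $n_0=\lfloor n/2\rfloor$ and $n_1=\lceil n/2\rceil$.

**Lemma 3.2:** There are orthonormal vectors $e_0,\dots,e_K\in\mathbb R^{nK+K+1}$ and a padding of size at most $\rho$, made of indicator functions of affine sets, with the following property. Let
$$\bar u=h\sum_{j=1}^Ke_j,\qquad b=\sum_{j=1}^K(-1)^{K-j}e_j.$$
The second block $(u,q)$ of every reply of worker $i$ in rounds $1,\dots,K$ satisfies

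$$e_0'u=e_0'q=q'(\bar u-u)=0,\qquad b'(\bar u-u)=\begin{cases}0,&i\in I_0,\\ h,&i\in I_1.\end{cases} \tag{5}$$

*Proof:* Link $1$ is the constraint $e_1'u=h$. For $2\le j\le K$, link $j$ is the constraint $e_j'u=e_{j-1}'u$. Workers in $I_0$ hold links $K,K-2,\dots$, and workers in $I_1$ hold links $K-1,K-3,\dots$. Let $p_i$ be the indicator function of the links of worker $i$. The point $\bar u$ satisfies all links. With zero subgradients it gives a solution of norm $\sqrt{nK}\,h=\rho$.

We choose the vectors while the method runs. Round $k$ has three steps.

1. Answer the queries of the workers that do not hold link $k$, imposing only their links $j<k$.
2. Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to every $u$ returned so far.
3. Answer the remaining queries, imposing only the links $j\le k$ of those workers.

After round $K$, choose a unit vector $e_0$ orthogonal to $e_1,\dots,e_K$ and to all $nK$ returned vectors $u$.

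A link omitted from a reply has $j\ge2$ and involves only vectors chosen after that reply, so the returned $u$ satisfies it. Adding links only enlarges the normal space. Hence every reply satisfies Eq. (3) for the final padded problem.

The vector $q$ lies in the span of $e_1,\dots,e_K$ and is normal to an affine set containing $u$ and $\bar u$. This gives the first part of Eq. (5).

For the second part, put $\alpha_0=0$ and $\alpha_j=h-e_j'u$ for $j\ge1$. Link $j$ reads $\alpha_j=\alpha_{j-1}$, and
$$b'(\bar u-u)=\alpha_K-\alpha_{K-1}+\alpha_{K-2}-\cdots.$$
For $i\in I_0$ the terms cancel in pairs. For $i\in I_1$ only $\alpha_K$ remains. It equals $h$ because $e_K$ was chosen after all replies of this worker. ■

The next lemma is the main step. From now on, $(y_i^k,w_i^k)$ denotes the first block of a reply.

**Lemma 3.3:** Run a $C$-output-stable method with the padding of Lemma 3.2. Suppose that $s_1,\dots,s_n\ge0$ satisfy

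$$f_i(y_i^k)-(w_i^k)'y_i^k-f_i(y_i^l)\le s_i\qquad\text{for all }k,l\le K, \tag{6}$$

and put $\sigma=c\sqrt n\,\|s\|$. Then the first blocks of $z^1,\dots,z^K$ have norm at most

$$C\Big(\rho+\frac{5K\sigma}{2\rho}\Big). \tag{7}$$

If the method is $C$-stable, the same bound holds for $(y^k,w^k)$, $k\le K$.

*Proof:* We construct another problem that produces the same replies and has a solution whose first block is zero.

Let $S=\sum_is_i$ and define
$$(\beta_i,\pi_i)=\begin{cases}\big(-S/(n_0h),\ s_i\big),&i\in I_0,\\ \big(S/(n_1h),\ s_i-S/n_1\big),&i\in I_1.\end{cases}$$
Both $\beta$ and $\pi$ have zero sum. Put $\xi=(c\|\pi\|/\sqrt n)^{1/2}$ and $\eta=\pi/\xi$, with $\eta=0$ if $\pi=0$. The false solution $\hat z$ has the common point $X$ and the subgradients $V_i$ given by
$$X=(0,\ \bar u+\xi e_0),\qquad V_i=(0,\ \beta_ib+\eta_ie_0).$$
Note that $\sum_iV_i=0$. Let $(Y_i^k,W_i^k)$ denote the complete replies. By Eq. (5),

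$$(W_i^k)'(X-Y_i^k)=-(w_i^k)'y_i^k,\qquad V_i'(X-Y_i^k)=s_i. \tag{8}$$

Put $\phi_i=\max_{k\le K}[f_i(y_i^k)-(w_i^k)'y_i^k]$. Let $\hat f_i$ be the maximum of the affine functions
$$\ell_0(Y)=\phi_i+V_i'(Y-X),\qquad \ell_k(Y)=f_i(y_i^k)+(W_i^k)'(Y-Y_i^k),\quad 1\le k\le K.$$

The padded function has the value $f_i(y_i^l)$ at $Y_i^l$. Its convexity gives $\ell_k(Y_i^l)\le f_i(y_i^l)=\ell_l(Y_i^l)$ for $k\ge1$. By Eqs. (8) and (6), also $\ell_0(Y_i^l)=\phi_i-s_i\le f_i(y_i^l)$. So $\ell_l$ attains the maximum at $Y_i^l$, and $W_i^l\in\partial\hat f_i(Y_i^l)$. Replies are unique, so by induction the method has the same first $K$ rounds on $\hat f$ as on the padded problem.

At $X$, Eq. (8) gives $\ell_k(X)\le\phi_i=\ell_0(X)$. Thus $V_i\in\partial\hat f_i(X)$, and $\hat z$ is a solution for $\hat f$. Its squared norm is
$$n(Kh^2+\xi^2)+c^2(K\|\beta\|^2+\|\eta\|^2)=\rho^2+\frac{n^2}{n_0n_1}\,\frac{c^2K^2S^2}{\rho^2}+2c\sqrt n\,\|\pi\|.$$
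We have $n^2/(n_0n_1)\le9/2$ and $cS\le\sigma$. Since $s\ge0$, also $\|\pi\|^2\le\|s\|^2+S^2/n_1\le3\|s\|^2$. Therefore
$$\|\hat z\|^2\le\rho^2+\frac{9K^2\sigma^2}{2\rho^2}+2\sqrt3\,\sigma\le\Big(\rho+\frac{5K\sigma}{2\rho}\Big)^2.$$

Output-stability on $\hat f$ gives $\|z^k-\hat z\|\le C\|\hat z\|$. The first block of $\hat z$ is zero, so the bound (7) follows. For a $C$-stable method the same argument applies to the replies. ■

### C. Speed limit

We now bound the distance that a stable method can travel by a multiple of one step of Wei's method.

**Theorem 3.4:** Consider any $C$-stable method, any problem, any $z^0\notin Z^*$ and any $K\ge1$. There is a padding of size at most $10\Lambda CK\,r(z^0)$ for which the first blocks of $z^1,\dots,z^K$ lie within
$$20\Lambda C^2K\,r(z^0)$$
of $z^0$. For a coordinatewise method this holds with no padding.

*Proof:* Assume $z^0=0$, and put $r=r(0)$ and $\delta_i=\operatorname{prox}_{cf_i}(0)$. Then $\|\delta\|=r$ and $-\delta_i/c\in\partial f_i(\delta_i)$. Apply Lemma 3.2 with $\rho=10\Lambda CKr$. Let $D$ be the largest norm among the first blocks of the outputs and the pairs $(y^k,w^k)$ in rounds $k\le K$.

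Two subgradient inequalities give
$$f_i(y_i^k)-(w_i^k)'y_i^k\le f_i(\delta_i)-(w_i^k)'\delta_i,\qquad -f_i(y_i^l)\le-f_i(\delta_i)+\tfrac1c\,\delta_i'(y_i^l-\delta_i).$$
Adding them shows that Eq. (6) holds with

$$s_i=\frac{\|\delta_i\|}{c}\Big(\max_{k\le K}c\|w_i^k\|+\max_{l\le K}\|y_i^l\|\Big). \tag{9}$$

First let $\Lambda=\sqrt n$. Each maximum is at most $D$, so $\sigma\le2\Lambda rD$. Lemma 3.3 gives
$$D\le C\rho+\frac{5CK\Lambda rD}{\rho}=C\rho+\frac D2.$$
Hence $D\le2C\rho$, as claimed.

For a symmetric method, we first replace the problem by

$$\bar f_i(x^{(1)},\dots,x^{(n)})=\sum_{j=1}^nf_{i+j}(x^{(j)}), \tag{10}$$

with indices modulo $n$. The run in the variable $x^{(j)}$ is a relabeling of the original run. So $r$ and $D$ are both multiplied by $\sqrt n$, and it suffices to prove $D\le20C^2Kr$ for $\bar f$. For this problem $\|y_i^k\|$ and $\|w_i^k\|$ do not depend on $i$. Each maximum in Eq. (9) is then at most $D/\sqrt n$, so $\sigma\le2rD$, and the computation above applies with $\Lambda=1$.

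Finally, removing the padding does not change the first block of a coordinatewise method. ■

The padding cannot be dropped for general methods. In dimension one, use the stepsize $c$ and query every worker at $0$. As long as all workers return the same pair with $y^k>0>w^k$, output $(y^k,0)$ and query next at $2y^k$. Otherwise output the origin and run Algorithm 1 from there. In other dimensions run Algorithm 1 throughout.

Summing $(y^k-x^*)(w^k-v_i^*)\ge0$ over $i$ shows that such a common reply forces $x^*\ge y^k$. Neither $(y^k,0)$ nor $(2y^k,0)$ is then farther from a solution than the origin is, so the method is $1$-stable. For $f_i(x)=\mu(x-1)^2/2$ we have $d(0)/r(0)=1+1/(c\mu)$. Yet $y^k$ at least doubles until it reaches $1/2$, so without padding the distance is halved within $1+\log_2(1+1/(c\mu))$ rounds.

### D. Rate of convergence

Let $\Omega$ be $A\times B$, or a closed ball in it centered at a solution. For $\varepsilon\ge0$, define
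$$\chi(\varepsilon)=\sup_{z\in\Omega,\ d(z)>\varepsilon}\frac{d(z)}{r(z)},\qquad \tau(\varepsilon)=\sup_{z\in\Omega,\ d(z)>\varepsilon}t(z),$$
with $\sup\emptyset=0$. We write $\tau_1$ for the function $\tau$ of Algorithm 1. The number $\chi(0)$ is the error bound constant of $T$ on $\Omega$. If $\Omega$ is a ball and $\varepsilon>0$, then $\chi(\varepsilon)$ is finite by compactness. The next theorem is therefore informative even when convergence is sublinear.

**Theorem 3.5:** For every problem, every $c>0$, every $\varepsilon\ge0$ and every $C$-stable method,

$$\tau_1(2\varepsilon)\ \le\ 2\chi(\varepsilon)\ \le\ 80\Lambda C^2\,\tau(\varepsilon). \tag{11}$$

*Proof:* Run Algorithm 1 from $z^0\in\Omega$ with $d(z^0)>2\varepsilon$. Its iterates stay in $\Omega$ by Lemma 3.1. If $d(z^k)>d(z^0)/2$, then $d(z^k)>\varepsilon$, and Eq. (4) gives
$$\frac{d(z^0)}2<d(z^k)\le\chi(\varepsilon)\,r(z^k)\le\frac{\chi(\varepsilon)\,d(z^0)}{k+1}.$$
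Thus $k+1<2\chi(\varepsilon)$, which proves the first inequality.

For the second, take $z\notin Z^*$ and suppose that $K=t(z)<d(z)/(40\Lambda C^2r(z))$. The padding of Theorem 3.4 then has size less than $d(z)/4$. The first blocks of the outputs stay at distance less than $d(z)/2$ from $z$, so none is within $d(z)/2$ of $Z^*$. This contradicts the definition of $t(z)$. Hence $d(z)/r(z)\le40\Lambda C^2t(z)$, and we take suprema. ■

When $\chi=\chi(0)$ is finite, Eq. (4) gives $r(z^k)\le\chi\,r(z^0)/(k+1)$. Restarting whenever the residual has halved, as in [7], [13], thus takes at most $\lceil2\chi\rceil$ rounds per halving and needs no knowledge of $\chi$. Firm nonexpansiveness also gives $d(Tz)^2\le(1-\chi^{-2})d(z)^2$ on $\Omega$. So if any stable method has finite $\tau(0)$ on a problem, Wei's original method converges linearly on it from every point of $\Omega$.

We next show that for linear methods stability is a consequence of convergence. A linear method can be run unchanged on problems posed in the Hilbert space $\ell^2$.

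**Theorem 3.6:** If the outputs of a linear method are bounded on every problem in $\ell^2$, then it is $C$-output-stable for some $C$. If its replies are bounded too, it is $C$-stable for some $C$. In that case Eq. (11) holds for all problems with one constant, which depends only on the method and $c$.

*Proof:* Suppose that no $C$ works. Then for each $j\ge1$ there are a finite-dimensional problem $f^{(j)}$, a solution $z^{*(j)}$ and an output (respectively, an output or reply) whose distance from $z^{*(j)}$ exceeds $4^j\|z^{*(j)}\|$. Replacing $f^{(j)}$ by $\lambda^2f^{(j)}(\cdot/\lambda)$ multiplies the run and the solution by $\lambda$. We may thus assume that this distance is $2^j$, so that $\|z^{*(j)}\|<2^{-j}$.

Add constants so that $f_i^{(j)}(x)-(v_i^{*(j)})'x$ has minimum value zero. The function $\sum_jf_i^{(j)}(x^{(j)})$ on the Hilbert direct sum is then a continuous linear function plus a sum of nonnegative closed convex functions, which vanish at the points $x_i^{*(j)}$. It is therefore closed, proper and convex, and $(z^{*(j)})_j$ is a solution. The method runs separately on each summand, so it is unbounded on this problem, a contradiction. ■

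### E. Output-stable methods

We now place no bound on the replies, so the method may use extreme stepsizes and distant queries. Define the local duality gaps
$$g_i(z)=f_i(x_i)+f_i^*(v_i)-x_i'v_i,$$
where $f_i^*$ is the convex conjugate.

**Theorem 3.7:** Let $z^0\notin Z^*$ and suppose that $\sigma=c\sqrt n\,\|g(z^0)\|$ is finite. For every $C$-output-stable method and $K\ge1$, there is a padding of size at most $\sqrt{5K\sigma/2}$ for which the first blocks of $z^1,\dots,z^K$ lie within $C\sqrt{10K\sigma}$ of $z^0$. Consequently,

$$t(z^0)\ge\frac{d(z^0)^2}{40C^2\sigma}. \tag{12}$$

*Proof:* After translation to $z^0=0$, we have $g_i=f_i(0)-\inf f_i$. Since $f_i(y_i^k)-(w_i^k)'y_i^k\le f_i(0)$, Eq. (6) holds with $s_i=g_i$. Also $\sigma>0$, because $z^0$ is not a solution. Apply Lemma 3.3 with $\rho=\sqrt{5K\sigma/2}$. If $K$ is less than the right side of Eq. (12), the padding has size less than $d(z^0)/4$ and the displacement is less than $d(z^0)/2$. ■

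**Corollary 3.8:** Let $0<\mu\le L$, $\Omega=A\times B$ and $c>0$, and consider a $C$-output-stable method. Here $x_{[j]}$ denotes the $j$th coordinate of $x$.

(a) If every worker has the function $\frac\mu2x_{[1]}^2+\frac L2(x_{[2]}^2+x_{[3]}^2)$, then
$$\tau(0)\ge\frac{\sqrt{L/\mu}}{20C^2}.$$

(b) Let $f_i(x)=\frac{\mu}{2n}x_{[0]}^2+\frac L4(x_{[i]}^2+x_{[i+1]}^2)$ on $\mathbb R^{n+1}$, with $x_{[n+1]}=x_{[1]}$. The sum is $\mu$-strongly convex with $L$-Lipschitz gradient, and
$$\tau(0)\ge\frac{\sqrt{nL/\mu}}{29C^2}.$$

(c) Let the method be coordinatewise, let $f_i(x)=x^2/(40C^2cK)$ on $\mathbb R$, and start from $x_i^0=1$, $v^0=0$. Then $f_i(x_i^K)\ge1/(160C^2cK)$.

*Proof:* In each case the only solution is the origin.

(a) Start with $x_i$ equal to the first unit vector and $v=0$. Then $d^2=n$ and $\sigma=cn\mu/2$, so $t\ge1/(20C^2c\mu)$. Next start with $x=0$ and unit vectors $v_i$ in the plane of the last two coordinates that sum to zero. Then $d^2=c^2n$ and $\sigma=cn/(2L)$, so $t\ge cL/(20C^2)$. Take the geometric mean of the two bounds.

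(b) Start with $x_i$ equal to the unit vector of coordinate $0$ and $v=0$. Then $d^2=n$ and $\sigma=c\mu/2$, so $t\ge n/(20C^2c\mu)$. Next start with $x=0$ and $v_i$ equal to the difference of the unit vectors of coordinates $i$ and $i+1$. Then $d^2=2c^2n$ and $\sigma=2cn/L$, so $t\ge cL/(40C^2)$. Again take the geometric mean.

(c) Here $\sigma=n/(40C^2K)$. Theorem 3.7 gives $\|z^K-z^0\|\le\sqrt n/2$, and hence $x_i^K\ge1/2$. ■

To interpret part (a), suppose that all $f_i$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and let $c=1/\sqrt{\mu L}$. Then $2T-I$ contracts by the factor $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ [10], so $\chi(0)\le1+\sqrt{L/\mu}$. For output-stable methods with fixed $C$, the problem in (a) is thus as hard as this whole class, up to a constant. Without stability, two steps of $2T-I$ with the stepsizes $1/\mu$ and $1/L$ solve it exactly. Gains from similarity, as in [19], must therefore be paid for in $C$.

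In part (b) with $\mu=L$, one gradient step on the sum finds the minimizer, while the lower bound is of order $\sqrt n$. Part (c) and Theorem 3.6 show that no linear method with bounded outputs on all problems in $\ell^2$ has a worst-case objective error of $o(1/K)$ on smooth problems.

For linear methods on quadratic problems, output-stability is enough for the full comparison.

**Theorem 3.9:** Let the $f_i$ be convex quadratics. Every linear $C$-output-stable method satisfies
$$\|z^K-z^0\|\le4\Lambda CK\,r(z^0).$$
Consequently, $\tau_1(2\varepsilon)\le16\Lambda C\,\tau(\varepsilon)$.

*Proof:* Assume $z^0=0$. Let $H_i$ be the Hessian of $f_i$ and let $\delta_i=\operatorname{prox}_{cf_i}(0)$, so that $\nabla f_i(y)=H_i(y-\delta_i)-\delta_i/c$.

On $\mathbb R^m\times\mathbb R\times\mathbb R^2$, let $Q_i(y,\alpha,\zeta)$ equal $\frac12y'H_iy$ if $\zeta=0$, and $+\infty$ otherwise. Let $e$ be the unit vector of the second factor, and let $o_1,\dots,o_n$ be unit vectors in the third factor with zero sum. The skew-symmetric matrix
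$$M_i=\delta_i(e-o_i)'-(e-o_i)\delta_i'$$
has norm $\sqrt2\,\|\delta_i\|$ and satisfies $M_ie=\delta_i$ and $M_io_i=-\delta_i$.

For $\theta\in\mathbb R$, run the method on the functions $Q_i\circ\exp(-\theta M_i)$ from $x_i=e$, $v_i=o_i/c$. The origin is a solution, so $\|z^K(\theta)\|\le C\sqrt{2n}$. Each proximal map has the form $\exp(\theta M_i)J\exp(-\theta M_i)$ for a fixed matrix $J$. Hence $z^K(\theta)$ is a finite trigonometric sum with frequencies at most $\omega=2\sqrt2K\max_i\|\delta_i\|$. Bernstein's inequality [4, Ch. 11] bounds the derivative of a scalar sum of this kind by $\omega$ times its supremum norm. Applying it to inner products with unit vectors gives

$$\|\dot z^K(0)\|\le4CK\sqrt n\,\max_i\|\delta_i\|. \tag{13}$$

At $\theta=0$ the starting point is a solution, so every reply of worker $i$ equals $(e,o_i/c)$. For all $\theta$, a reply multiplied by $\exp(-\theta M_i)$ lies in the graph of $\partial Q_i$, which is a linear subspace. Differentiating at zero shows that the $\mathbb R^m$ components satisfy
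$$\dot w_i^k+\delta_i/c=H_i(\dot y_i^k-\delta_i),$$
that is, $\dot w_i^k=\nabla f_i(\dot y_i^k)$. The derivatives also obey the linear rules of the method. Their $\mathbb R^m$ components therefore form the run on $f$, and Eq. (13) bounds its output.

In general $\max_i\|\delta_i\|\le r(0)$. For a symmetric method we pass to problem (10), where $\sqrt n\max_i\|\delta_i\|$ equals the residual. This proves the first claim. It implies $d(z)/r(z)\le8\Lambda C\,t(z)$, and the second claim follows from the first inequality of Eq. (11). ■

## IV. Conclusions

On every convex problem with a solution, the anchored parallel proximal method has, up to a factor $80C^2$, the best uniform halving time among deterministic symmetric $C$-stable methods. With an extra factor $\sqrt n$ and a small padding, the comparison extends to all deterministic $C$-stable methods.

The bounds concern one halving of the distance, so they leave room for a logarithmic gain at high accuracy. They do not cover randomized methods, or nonlinear methods that converge without being output-stable. It remains open whether the factor $\sqrt n$ in Eq. (11) is necessary, and whether Theorem 3.9 extends beyond quadratics.
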